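# Which Instruments Keep Sign-Perturbed Sums Exact under Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) with instrumental variables gives exact confidence regions for ARX systems under an unknown controller, provided that the instruments are independent of the noise. We ask how much of this independence is necessary. Among causal instruments with a fixed start-up phase, exactness under every controller holds essentially if and only if the data after the first time step affect only the *sign* of each instrument. For instruments built from past inputs, a similar conclusion holds without a start-up phase, even if conservative regions are accepted. We then determine the best asymptotic accuracy that these exact instruments can reach. It exceeds that of the optimal noise-independent instruments, but it uses at most one dimension's worth of the excitation supplied by the noise. In a Gaussian loop with $d$ parameters and no reference signal, the smallest possible volume is $(\pi d/2)^{d/2}$ times that of least squares, and a simple data-driven rule attains it.

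## I. Introduction

A model identified from noisy data is of limited use without a statement of its accuracy. Such statements are hardest to obtain when the record is short, the noise law is unknown, and the plant runs under a controller of which no description is available.

The SPS method [1] builds regions that contain the true parameter with an exactly prescribed probability when the noise is independent and symmetric. For exogenous regressors, its asymptotic size was studied in [2]. There are two ways to extend it to ARX systems. The first regenerates the regressors from perturbed residuals. In open loop this reaches the accuracy of least squares [3], but in closed loop it needs a model of the controller [4]. The second, due to Volpe, Csáji, Carè, Weyer and Campi [5] and extended to state-space models in [6], uses instrumental variables. It needs no such model, and its regions have efficiently computable outer ellipsoids. A comparison of the two approaches was left open in [5].

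Both [5] and [6] require the instruments to be independent of the whole noise sequence. Under feedback, past inputs do not meet this requirement, and without a reference signal no informative variable meets it. It is therefore natural to ask which noise-dependent instruments leave the algorithm of [5] exact, and how good the best of them is.

One kind of dependence is known to be harmless: multiplying symmetric noise by predictable signs does not change its law. This fact underlies the exact tests of Campbell and Dufour [7], and sign instruments appear in the Cauchy estimator [8], [9]. Our Theorem 1 transfers the idea to SPS. The main contributions are the converse, namely that essentially nothing else is allowed, and the sharp accuracy limit that follows. We know of no earlier converse of this kind. The impossibility results of [10] concern which null hypotheses admit randomization tests, rather than which weights a given test tolerates.

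Sections II and III describe the setting and the algorithm. Section IV characterizes the exact instruments, and Section V determines their accuracy. The proofs are in the appendices.

## II. Problem setting

### A. Data generation

Consider the system
$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad \varphi_t=[Y_{t-1},\dots,Y_{t-d_1},U_{t-1},\dots,U_{t-d_2}]^{\mathrm T},$$
with $d_1,d_2\ge1$ and $d=d_1+d_2$. A *controller* $K$ is a sequence of Borel maps $U_t=K_t(Y_1,\dots,Y_t)$. Write $D_t=(Y_1,U_1,\dots,Y_t,U_t)$. An *instrument rule* is a sequence of Borel maps
$$\psi_t=\Psi_t(D_{t-1})\in\mathbb R^d .$$
The rule is not told $\theta^*$, the controller or the noise law.

Initial conditions, reference signals and any random numbers used by the rule are called *exogenous*. They are independent of $\{N_t\}_{t\ge1}$. All coverage statements are conditional on them, so we treat them as constants until Section V.

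### B. Examples

The definition includes fixed sequences, filtered past inputs, the regressors themselves, and outputs simulated with a recursive estimate. It also includes rules that reweight or discard samples according to the data. No continuity is assumed.

### C. Basic assumptions

Vectors in $\mathbb R^d$ are in *general position* if any $d$ of them are linearly independent. Let $k$ be the least positive integer with $2^k>(4k+1)^{16d}$, and put $n_0=k+2d+3$. Thus $n_0=O(d\log d)$; we have not optimized the constant.

**A1.** The $N_t$ are independent, and each is symmetric about zero.

**A2** (*start-up*). For $t\le n_0$ we have $\psi_t=\pm w_t$, where $w_1,\dots,w_{n_0}$ are fixed vectors in general position.

A1 is the noise assumption of [5]. A2 is needed only for Theorem 2, and it places no restriction on the rule after time $n_0$.

## III. Sign-Perturbed Sums with steered instruments

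### A. Intuitive idea

At $\theta^*$, SPS sees the data only through the products $\psi_tN_t$ and $\psi_t\psi_t^{\mathrm T}$. Suppose that $\psi_t$ is fixed up to its sign, and that the sign is chosen before $N_t$ occurs. Then the law of these products does not depend on how the choice is made. The sign can therefore be used to turn $\psi_t$ towards $\varphi_t$.

**Definition 1.** A rule is *steered* if $\psi_t=s_tw_t$, where $s_t\in\{-1,1\}$ is a function of $D_{t-1}$ and $w_t$ is a function of $D_1$ alone.

Dependence on $D_1$ is possible because SPS is unaffected by reversing all signs at once.

### B. Formal construction of the confidence region

We use the algorithm of [5] unchanged. Fix integers $m>q>0$ and let $p=1-q/m$.

> **Pseudocode: SPS with instruments**
>
> 1. Compute $H_n=\frac1n\sum_{t=1}^n\psi_t\psi_t^{\mathrm T}$, assumed invertible.
> 2. Set $\alpha_{0,t}=1$, and draw independent uniform signs $\alpha_{i,t}$ for $1\le i<m$.
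> 3. Form $S_i(\theta)=H_n^{-1/2}\frac1n\sum_{t=1}^n\alpha_{i,t}\psi_t(Y_t-\varphi_t^{\mathrm T}\theta)$.
> 4. Order the $\|S_i(\theta)\|$, breaking ties by a uniform random permutation.
> 5. Include $\theta$ in $\widehat\Theta_n$ unless $\|S_0(\theta)\|$ is among the $q$ largest.

Let $V_n=\frac1n\sum_t\psi_t\varphi_t^{\mathrm T}$. When $V_n$ is invertible, $\hat\theta_n$ denotes the zero of $S_0$. The outer ellipsoid of [5] is $\overline\Theta_n=\{\theta:\|S_0(\theta)\|^2\le\gamma\}$, where $\gamma$ is the $q$th largest of the numbers
$$\sup\{\|S_0(\theta)\|^2:\ \|S_0(\theta)\|\le\|S_i(\theta)\|\},\qquad 1\le i<m .$$
These are computed by semidefinite programming.

## IV. Theoretical results

### A. Exact confidence

**Definition 2.** A rule is *exact* if $\mathbb P(\theta^*\in\widehat\Theta_n)=p$ for every $n\ge n_0$, every $\theta^*$, every controller and every noise satisfying A1. Only the fixed pair $(m,q)$ is involved.

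**Theorem 1.** *Under A1, a steered rule gives $\mathbb P(\theta^*\in\widehat\Theta_n)=p$ for every controller and every $n$ for which $H_n$ is invertible.*

### B. Necessity of steering

**Theorem 2.** *Every exact rule satisfying A2 coincides with a steered rule, in the following sense. For every $\theta^*$ and every controller, the two rules produce the same instruments almost surely whenever the $N_t$ are independent and have densities.*

Neither the length of an instrument nor the line that it spans can thus be adapted to the data after the first step. One cannot even skip a sample because its regressor looks uninformative.

For instruments built from inputs, A2 can be dropped and exactness can be weakened to an inequality at a single sample size.

**Theorem 3.** *Let $\psi_t$ depend only on $U_1,\dots,U_{t-1}$. Suppose that, for one $\theta^*$ and one $n>3d$, the coverage is at least $p$ for every controller and every noise satisfying A1. Let two input sequences agree before time $3d$, and let their common instruments $\psi_1,\dots,\psi_{3d}$ be in general position. Then their instruments satisfy $\psi_t'=\pm\psi_t$ for all $t\le n$.*

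For example, the delayed inputs $\psi_t=[U_{t-1},\dots,U_{t-d}]^{\mathrm T}$, with generic initial conditions, under-cover for some controller and noise at every $n>3d$.

## V. Size of the regions and of the outer ellipsoids

### A. Asymptotic shape

We add two assumptions. The first is also made in [5]. The second describes a stable linear loop in steady state.

**A3.** Almost surely $H_n\to H$ and $V_n\to V$, with $H$ and $V$ constant and invertible.

**A4.** The $N_t$, $t\in\mathbb Z$, are i.i.d. and symmetric, with variance $\sigma^2\in(0,\infty)$, and
$$\varphi_t=\mu_t+\xi_t,\qquad \xi_t=\sum_{j\ge1}h_jN_{t-j}.$$
The $h_j$ decay exponentially. The exogenous process $\{\mu_t\}$ is stationary, ergodic, square integrable and independent of the noise. With $M=\mathbb E\mu_t\mu_t^{\mathrm T}$ and $\Sigma=\mathbb E\xi_t\xi_t^{\mathrm T}$, we have $M+\Sigma\succ0$.

We call $J=V^{\mathrm T}H^{-1}V$ the *information matrix* of the rule. The following analogue of [2] shows that $J$ determines the size of the regions. Put
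$$\mathcal E_n(r)=\{\theta:\ n(\theta-\hat\theta_n)^{\mathrm T}J(\theta-\hat\theta_n)\le r\}.$$

**Theorem 4.** *For a steered rule under A3 and A4, there are random $r_n$ such that, for each $\epsilon>0$,*
$$\mathcal E_n((1-\epsilon)r_n)\subseteq\widehat\Theta_n\subseteq\overline\Theta_n\subseteq\mathcal E_n((1+\epsilon)r_n)$$
*with probability tending to one. Moreover, $r_n/\sigma^2$ converges in law to the $q$th largest of $m-1$ independent $\chi^2_d$ variables.*

The limiting volume is therefore proportional to $(\det J)^{-1/2}$, with a factor whose law does not depend on the rule. Least squares corresponds to $J=M+\Sigma$.

### B. The best attainable accuracy

For a weight matrix $C\succ0$ and $\mu\in\mathbb R^d$, define
$$\Lambda_C(\mu)=\max_{\|u\|=1}\mathbb E\,\big|u^{\mathrm T}C^{1/2}(\mu+\xi_0)\big| .$$

**Theorem 5.** *Under A4, for every $C\succ0$,*
$$\sup\operatorname{tr}(CJ)=\mathbb E\,\Lambda_C(\mu_0)^2\le\operatorname{tr}(CM)+\lambda_{\max}(C\Sigma),\tag{1}$$
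*where the supremum is over steered rules satisfying A3. If the noise has a density, the supremum over all exact rules satisfying A2 and A3 is the same.*

This gives a quantitative answer to the comparison raised in [5].

| Method | Best value of $\operatorname{tr}(CJ)$ |
|---|---|
| Noise-independent instruments, $M\succ0$ [11] | $\operatorname{tr}(CM)$ |
| Exact instruments | $\mathbb E\Lambda_C(\mu_0)^2\le\operatorname{tr}(CM)+\lambda_{\max}(C\Sigma)$ |
| Least squares; regenerated regressors in open loop [3] | $\operatorname{tr}(CM)+\operatorname{tr}(C\Sigma)$ |

The second row is strictly below the third whenever $\operatorname{rank}\Sigma\ge2$. For Gaussian noise and $M\succ0$ it is strictly above the first. To see this, take $u$ parallel to $C^{1/2}\mu$. Jensen's inequality is then strict whenever $\Sigma C\mu\ne0$, which has positive probability because $\Sigma\neq0$.

Like the classical optimal instruments, the rules that approach (1) use knowledge of the loop. A wrong prior guess affects the size of the regions but not their coverage.

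### C. Example: a loop without a reference signal

If $\mu_t=0$, noise-independent instruments are uncorrelated with the regressors. Steered instruments remain informative, and for Gaussian noise the optimum needs no prior knowledge.

**Corollary 1.** *Under A4 with Gaussian noise and $\mu_t=0$, every exact rule satisfying A2 and A3 has*
$$\operatorname{tr}(\Sigma^{-1}J)\le\frac2\pi,\qquad \Big(\frac{\det\Sigma}{\det J}\Big)^{1/2}\ge\Big(\frac{\pi d}2\Big)^{d/2}.$$
*Both bounds are attained by*
$$\psi_t=w_t\operatorname{sign}\big(w_t^{\mathrm T}R_t^{-1/2}\varphi_t\big),\qquad R_t=\frac1t\sum_{j\le t}\varphi_j\varphi_j^{\mathrm T}.\tag{2}$$
*Here the $w_t$ are independent and uniform on the unit sphere, $\operatorname{sign}0=1$, and a singular $R_t$ is replaced by $I$.*

For instance, take $Y_t=aY_{t-1}+bU_{t-1}+N_t$ in a stable loop with $U_t=-cY_{t-1}$, $c\neq0$. The best exact instruments give regions whose asymptotic area is $\pi$ times that corresponding to least squares.

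## VI. Concluding remarks

The independence assumption of [5] can be relaxed by one sign per sample, and in the settings of Theorems 2 and 3 essentially no further. That sign is enough to identify a loop with no external excitation. It is not enough to match least squares once the noise excites two or more directions.

Theorem 2 uses the whole class A1 and all controllers. It does not address identically distributed noise, a known controller, or instruments that depend on the tested parameter. We have not determined whether A2 can be replaced by general position alone for rules that use the outputs.

## Appendix A. Proof of Theorem 1

Write $N_t=\varepsilon_tv_t$, where $v_t=|N_t|$ and the $\varepsilon_t$ are independent uniform signs, independent of the magnitudes. Condition on all $v_t$ and on $\varepsilon_1$. This fixes all $w_t$. Since $s_t$ is determined by the earlier signs, the *steered signs* $\eta_t=s_t\varepsilon_t$, $t\ge2$, are independent and uniform.

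We have $\|S_i(\theta^*)\|=Z(\alpha_{i,1}\eta_1,\dots,\alpha_{i,n}\eta_n)$ for a fixed even function $Z$. For $i\ge1$ the arguments are independent uniform sign vectors, independent of $\eta$. Because $Z$ is even, fixing $\eta_1$ does not alter the law of $Z(\eta)$. The $m$ norms are therefore i.i.d., and the rank of the reference sum is uniform. $\square$

## Appendix B. Proof of Theorem 2

We view the probability of excluding $\theta^*$ as a step function of $|N_n|$. Lemmas 1 and 2 show that its jumps determine $\pm\psi_n$. We then show that exactness prevents the controller from changing this function.

### An algebraic lemma

We use a standard fact [12, Theorem 16.14]. If real numbers are algebraically independent over a field $\mathbb L\subset\mathbb R$, then derivations $\mathbb R\to\mathbb R$ vanishing on $\mathbb L$ can take arbitrary values on them.

**Lemma 1.** *Let $\mathbb F\subset\mathbb R$ be a field, let $w_1,\dots,w_k\in\mathbb F^d$ be in general position, and let $x_1,\dots,x_k\in\mathbb R$ be algebraically independent over $\mathbb F$. Let $\mathbb K$ be generated over $\mathbb F$ by at most $5d$ reals. Put $T_a=\sum_ta_tx_tw_t$. There is $a\in\{0,1\}^k$ with the following properties.*

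*(i) The entries of $T_a$ are algebraically independent over $\mathbb K$.*

*(ii) Let $f,f'$ be rational functions over $\mathbb K$, with $f$ nonconstant, and suppose that $f(T_a)=f'(T_b)$ for some $b\in\{0,1\}^k$. Then there are $\kappa=\pm1$ and $E\in\mathbb R^d$ such that $T_b=\kappa T_a+E$ and $f(T)=f'(\kappa T+E)$ identically in $T$.*

*Proof.* For a field $\mathbb L$ generated over $\mathbb F$ by $r$ reals, let $L(\mathbb L)$ be the space of $\lambda\in\mathbb R^k$ such that $\sum_t\lambda_t\partial x_t=0$ for all derivations $\partial$ vanishing on $\mathbb L$. At least $k-r$ of the $x_t$ are algebraically independent over $\mathbb L$, so $\dim L(\mathbb L)\le r$.

Put $\nu=4k+1$. A family of $4k$ linear forms on a space of dimension $j$ has at most $\nu^j$ zero patterns (cf. [13]). Indeed, the forms vanishing at a point are exactly those in the span of some $j$ or fewer of them.

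Call $e\in\{-1,0,1,2\}^k$ *$\mathbb L$-special* if $(e_t\,g^{\mathrm T}w_t)_t\in L(\mathbb L)$ for some $g\ne0$. Consider the forms $\lambda_t-i\,g^{\mathrm T}w_t$, $i\in\{-1,0,1,2\}$, on $L(\mathbb L)\times\mathbb R^d$. Their zero pattern determines $e_t$ unless $g^{\mathrm T}w_t=0$, which happens for at most $d-1$ indices. Hence at most $4^{d-1}\nu^{r+d}\le\nu^{r+2d}$ vectors are $\mathbb L$-special.

We discard two sets of vectors $a$. First, discard those that are $\mathbb K(T_e)$-special for some $\mathbb K$-special $e$. There are at most $\nu^{7d}\nu^{8d}$ of them.

Second, discard those for which
$$(a_t\,g^{\mathrm T}w_t-b_t\,g'^{\mathrm T}w_t)_t\in L(\mathbb K)\tag{3}$$
for some $b\in\{0,1\}^k$ and some $g,g'$ with $g\notin\{0,g',-g'\}$. Consider the forms $\lambda_t-i\,g^{\mathrm T}w_t+j\,g'^{\mathrm T}w_t$, $i,j\in\{0,1\}$, on $L(\mathbb K)\times\mathbb R^{2d}$. Their zero pattern determines $a_t$ unless $w_t$ is orthogonal to $g$, $g-g'$ or $g+g'$. This discards at most $2^{3(d-1)}\nu^{7d}\le\nu^{8d}$ vectors.

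Since $2^k>\nu^{16d}$, some $a$ remains. For every $\mathbb K$-special $e$, the entries of $T_a$ are algebraically independent over $\mathbb K(T_e)$. Otherwise, the gradient of a vanishing polynomial of least degree would show that $a$ is $\mathbb K(T_e)$-special. Taking $e=0$ gives (i).

For (ii), applying derivations to $f(T_a)=f'(T_b)$ gives (3) with $g=\nabla f(T_a)$ and $g'=\nabla f'(T_b)$. By (i), $g\ne0$. Since $a$ was not discarded, $g=\kappa g'$ with $\kappa=\pm1$. Then $e=a-\kappa b$ is $\mathbb K$-special, and $T_b=\kappa T_a-\kappa T_e$. The rational function $f(T)-f'(\kappa T-\kappa T_e)$ has coefficients in $\mathbb K(T_e)$ and vanishes at $T_a$. It is therefore zero. $\square$

### The jumps determine the last instrument

Given the data, let $\omega_<$ and $\omega_=$ be the fractions of sign vectors whose perturbed sum at $\theta^*$ has norm smaller than, respectively equal to, that of the reference sum. Breaking ties by independent uniform variables shows that $\theta^*$ is excluded with probability
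$$\int_0^1\beta(\omega_<+x\,\omega_=)\,dx,\qquad \beta(x)=\mathbb P\{\mathrm{Bin}(m-1,x)\ge m-q\}.\tag{4}$$
The function $\beta$ is strictly increasing.

Fix $n>n_0$, an index $2\le l<n$, and positive numbers $v_1,\dots,v_{n-1}$. A *branch* consists of vectors $w_1,\dots,w_{n-1}$ extending those of A2, signs $\eta_1,\dots,\eta_l$, and a vector $z$. Let $G(u)$ be the average of (4) over $\eta_{l+1},\dots,\eta_n$ when
$$\psi_tN_t=\eta_tv_tw_t\ \ (t<n),\qquad\psi_nN_n=\eta_nuz,\qquad nH_n=\sum_{t<n}w_tw_t^{\mathrm T}+zz^{\mathrm T}.$$
This is an even step function of $u\in\mathbb R$, and it is constant if $z=0$. It *jumps* at a point if its one-sided limits there differ.

**Lemma 2.** *Take four branches, not necessarily distinct, with the same $\eta_1,\dots,\eta_{l-1}$. Denote their last vectors by $z_i$ and their functions by $G_i$. Let $\mathbb F_0$ be the field generated by $v_1$ and the entries of all their $w_t$. Assume that*

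*(G1) $v_2,\dots,v_{n-1}$ are algebraically independent over $\mathbb F_0$;*

*(G2) $v_{l+1},\dots,v_{n-1}$ are algebraically independent over $\mathbb F_0(v_2,\dots,v_l,z_1,\dots,z_4)$.*

*If $z_1\ne0$, then $G_1$ jumps at a point where no $G_i$ with $z_i\ne\pm z_1$ jumps.*

*Proof.* The perturbations $\alpha$ and $-\alpha$ are equivalent, so we may leave time $n$ unflipped. A *comparison* in a branch consists of signs $\eta_{l+1},\dots,\eta_n$ and a set $A\subseteq\{1,\dots,n-1\}$ of flipped times. Put
$$T=\sum_{t\in A}\eta_tv_tw_t,\quad P=\sum_{t<n,\ t\notin A}\eta_tv_tw_t,\quad\zeta=\eta_nz,\quad W=(nH_n)^{-1}.$$
The squared reference norm minus the squared perturbed norm is $\frac4nT^{\mathrm T}W(P+u\zeta)$. We call $T^{\mathrm T}W\zeta$ the *slope*. If it is nonzero, the comparison has the *root*
$$-\,T^{\mathrm T}WP\,/\,T^{\mathrm T}W\zeta .$$

By (4), $G$ can jump only at a root, and it does jump if all its comparisons with that root have slopes of the same sign. It therefore suffices to find a comparison in branch 1, with nonzero slope, such that every comparison with the same root (marked by primes) satisfies two conditions: $\zeta'=\pm\zeta$, and its slope has the same sign if it also lies in branch 1.

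We shall twice use the following consequence of unique factorization. Suppose that $Q/\ell=Q'/\ell'$, where $Q$ is an irreducible real quadratic, $\deg Q'\le2$, and $\ell,\ell'$ are nonzero of degree at most one. Then
$$Q'=cQ,\qquad\ell'=c\ell\qquad\text{for some }c\ne0.\tag{5}$$

*Case 1: $l\ge k+2$.* All four branches have the same signs on $I=\{2,\dots,k+1\}$. Apply Lemma 1 to the vectors $\eta_tw_t$ and numbers $v_t$, $t\in I$, with
$$\mathbb F=\mathbb F_0(v_t:t\notin I),\qquad\mathbb K=\mathbb F\Big(z_1,\dots,z_4,\sum_{t\in I}\eta_tv_tw_t\Big).$$
Take a comparison in branch 1 that flips the resulting subset of $I$, so that $T=T_a$. Its slope is nonzero by (i).

In every comparison, $W'$, $\zeta'$ and the total $X'=T'+P'$ have entries in $\mathbb K$, and $T'\in T_b+\mathbb F^d$ for some $b$. If its root equals ours, (ii) gives $T'=\kappa T_a+E$ and the identity, in the variable $T$,
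$$\frac{T^{\mathrm T}W(T-X)}{T^{\mathrm T}W\zeta}=\frac{(\kappa T+E)^{\mathrm T}W'(\kappa T+E-X')}{(\kappa T+E)^{\mathrm T}W'\zeta'} .$$
The left numerator is irreducible over $\mathbb R$, since $W\succ0$ and $d\ge2$. So (5) applies. The quadratic terms give $W'=cW$, whence $c>0$. The denominators give $\zeta'=\kappa\zeta$ and show that the slopes have ratio $c$. Both conditions hold.

*Case 2: $l\le k+1$.* Split $\{k+2,\dots,n_0\}$ into sets $B_1,B_2$ of size $d+1$, and take $A=B_1\cup\{2\}$. By (G2), we may treat $x=(v_t)_{t\in B_1\cup B_2}$ as indeterminates. Write $T=T_0+T_1x$ and $P=P_0+P_1x$, and similarly for a comparison with the same root.

The map $(T_1,P_1)$ is onto $\mathbb R^{2d}$. Hence our slope is nonzero, and the quadratic part of $T^{\mathrm T}WP$ has rank $2d\ge4$. This polynomial is therefore irreducible, and (5) gives
$$T'^{\mathrm T}W'P'=c\,T^{\mathrm T}WP,\qquad T'^{\mathrm T}W'\zeta'=c\,T^{\mathrm T}W\zeta\tag{6}$$
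identically in $x$.

The radical of the quadratic part is $\ker(T_1,P_1)$. By general position, it is spanned by two vectors whose supports are exactly $B_1$ and $B_2$. By (6) it contains $\ker(T_1',P_1')$, which has dimension at least two, so the two kernels are equal.

The latter kernel is invariant under coordinate projection onto $A'$. Hence each $B_i$ lies either inside or outside $A'$. The second identity in (6) forces $B_1\subseteq A'$, and the first then forces $B_2\cap A'=\emptyset$.

The linear dependence among $d+1$ vectors in general position is unique up to scale and has no zero coefficient. Equality of the kernels thus gives $T_1'=\kappa T_1$ and $P_1'=\kappa'P_1$ for some signs $\kappa,\kappa'$. The quadratic and linear terms of (6) now yield
$$\kappa\kappa'W'=cW,\qquad T'=\kappa T,\qquad P'=\kappa'P,\qquad\zeta'=\kappa'\zeta .$$

Suppose finally that the primed comparison lies in branch 1. Then $W'=W$, and the signs at times 1 and 2 are the same as ours. By (G1), we may compare coefficients in $v_2,\dots,v_{n-1}$. The coefficient of $v_2$ in $T'=\kappa T$ gives $\kappa=1$. The constant term of $P'=\kappa'P$ gives $\kappa'=1$. So $c=1$ and the slopes agree. $\square$

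### Proof of the theorem

From now on, instrument vectors are identified with their negatives. A statement holds *almost always* if, for each controller, it holds for Lebesgue-almost every output sequence. For any $\theta^*$ and controller, the map from noise to outputs is a triangular, measure-preserving bijection. Such a statement therefore holds for almost every noise sequence, together with all its sign changes.

We prove by induction on $n$ that $\psi_n=\pm w_n(D_1)$ almost always, for some Borel function $w_n$. A2 covers $n\le n_0$. Let $n>n_0$, and suppose that, for some $2\le l<n$ and some Borel function $Z_l$,
$$\psi_n=\pm Z_l(D_l)\quad\text{almost always}.\tag{7}$$
This is true for $l=n-1$. It suffices to deduce (7) for $l-1$.

*Switching controllers.* Let $N_t=\pm v_t$ for $t<n$ and $N_n=\pm u$, with independent uniform signs and positive magnitudes. Suppose that controllers $K,K'$ have the same maps before time $j$, and fix a value of $(N_1,\dots,N_j)$. A third controller can follow $K'$ after observing the corresponding outputs, and follow $K$ otherwise. Both this controller and $K$ give coverage $p$. Hence *the conditional exclusion probabilities given that value are equal under $K$ and $K'$, for every $u>0$.*

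For almost every choice of the magnitudes, the induction hypothesis and (7) express these probabilities through branch functions. This uses the fact, from Appendix A, that future steered signs are independent and uniform. Conditions (G1) and (G2) also hold almost everywhere. Indeed, the fields involved are countable, the $w_t$ depend only on $N_1$, and the $z_i$ depend only on the noise up to time $l$.

*Step 1: removing $U_l$.* Given $K$, obtain $K'$ by replacing $K_l$ with zero. Switching at $j=l$ gives $G_1=G_2$ for two branches that differ only in their last vectors. By Lemma 2 these vectors agree. Hence $\psi_n=\pm Z_l(D_{l-1},Y_l,0)$ almost always.

*Step 2: removing $Y_l$.* Given $K$, obtain $K'$ by replacing $K_{l-1}$ with $K_{l-1}+1$. For given $Y_1,\dots,Y_{l-1}$, mark the quantities under $K'$ by primes and put
$$\chi(y)=Z_l(D_{l-1},y,0),\quad\chi'(y)=Z_l(D'_{l-1},y,0),\quad a=\varphi_l^{\mathrm T}\theta^*,\quad a'=\varphi_l'^{\mathrm T}\theta^* .$$
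Switching at $j=l-1$ gives $G_1+G_2=G_3+G_4$, where, with $v=v_l$,
$$z_1=\chi(a+v),\quad z_2=\chi(a-v),\quad z_3=\chi'(a'+v),\quad z_4=\chi'(a'-v).$$
We claim that
$$z_1\ne z_2\ \Longrightarrow\ \{z_1,z_2\}=\{z_3,z_4\}.\tag{8}$$
By Lemma 2, no nonzero value occurs exactly once among the $z_i$. Up to symmetry, the only other possibility is $z_1=0$ and $z_2=z_3=z_4\ne0$. Then $G_1$ is constant, while each of the other three functions jumps.

- If $l\ge3$, the branches have the same $w_t$. So $G_2$ equals one of $G_3,G_4$, and the other equals the constant $G_1$.
- If $l=2$, Appendix A gives $G_3+G_4=2q/m$, so $G_2$ is constant.

Both cases are contradictory, which proves (8).

Now let $\theta^*$ vary. When $Y_{l-1}\ne0$, the vectors $\varphi_l$ and $\varphi_l'$ are linearly independent, so $\theta^*\mapsto(a,a')$ is onto $\mathbb R^2$. By Fubini's theorem, for almost every $(Y_1,\dots,Y_{l-1})$, implication (8) holds for almost every $(a,a',v)\in\mathbb R^2\times(0,\infty)$.

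Suppose that $\chi$ is not almost everywhere constant. Then, for a set of $v$ of positive measure, (8) shows that $\chi'$ takes two values almost everywhere and that translation by $2v$ exchanges them. So $\chi'$ has uncountably many almost-everywhere periods $4v$. These periods form a closed subgroup of $\mathbb R$, which must therefore be all of $\mathbb R$. Then $\chi'$ is almost everywhere constant, a contradiction.

Let $Z_{l-1}(D_{l-1})$ be the almost-everywhere value of $\chi$, or zero if there is none. This function is Borel by Fubini's theorem, and it satisfies (7) for $l-1$. $\square$

## Appendix C. Proof of Theorem 3

Call the input sequences $U$ and $U'$. Put $\Pi_{st}=\psi_s^{\mathrm T}H_n^{-1}\psi_t$, and define $\Pi'$ likewise. Take distinct $s,t\le3d$ and $r>3d$. Let $N_j=\varepsilon_jv_j$ with $v_j>0$ at these three times, and $N_j=0$ otherwise.

Under either fixed input sequence, the coverage is $p$. For $e=\pm1$, consider the controller that applies $U'$ if $\varepsilon_s\varepsilon_t=e$ and $U$ otherwise. The two resulting coverages sum to $2p$, and each is at least $p$. So the conditional exclusion probability given $\varepsilon_s\varepsilon_t=e$ is the same under $U$ and $U'$.

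Under $U$, the squared reference norm is an increasing affine function of
$$a\,\varepsilon_s\varepsilon_t+b\,\varepsilon_s\varepsilon_r+c\,\varepsilon_t\varepsilon_r,\qquad a=\Pi_{st}v_sv_t,\quad b=\Pi_{sr}v_sv_r,\quad c=\Pi_{tr}v_tv_r .$$
The randomized rank $\omega_<+x\omega_=$ in (4) is uniform on $[0,1]$. The conditional exclusion probability is therefore at most $2\int_{1/2}^1\beta$. Equality holds exactly when every value with $\varepsilon_s\varepsilon_t=e$ exceeds every value with $\varepsilon_s\varepsilon_t=-e$. This means $2ea>|b+c|+|b-c|$, that is,
$$e\,\Pi_{st}/v_r>\max\{|\Pi_{sr}|/v_t,\ |\Pi_{tr}|/v_s\}.$$
This condition must be equivalent to its primed version for all $e$ and all magnitudes. Hence $\Pi_{st}$ and $\Pi'_{st}$ are both zero or have the same sign. In the latter case,
$$|\Pi'_{sr}|=\frac{\Pi'_{st}}{\Pi_{st}}\,|\Pi_{sr}|,\qquad|\Pi'_{tr}|=\frac{\Pi'_{st}}{\Pi_{st}}\,|\Pi_{tr}|.\tag{9}$$

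If $\psi_r=\psi_r'=0$ there is nothing to prove, so by symmetry assume $\psi_r\ne0$. The set $I=\{s\le3d:\Pi_{sr}\ne0\}$ has at least $2d+1$ elements. Join $s,t\in I$ when $\Pi_{st}\ne0$. Each vertex misses at most $d-1$ others, so this graph is connected.

By (9), there is a single $\rho>0$ with $\Pi'_{st}=\rho\Pi_{st}$ for all distinct $s,t\in I$. Two disjoint bases indexed by $I$ give $H_n'^{-1}=\rho H_n^{-1}$. Now (9) reads
$$|\psi_s^{\mathrm T}H_n^{-1}\psi_r'|=|\psi_s^{\mathrm T}H_n^{-1}\psi_r|,\qquad s\in I.$$
As in real phase retrieval [14], the same relative sign occurs for at least $d$ indices. Hence $\psi_r'=\pm\psi_r$. $\square$

## Appendix D. Proofs of the results on size

Let $\mathcal G$ be the $\sigma$-algebra generated by the exogenous variables and by $N_t$, $t\le1$. The $w_t$ are $\mathcal G$-measurable.

### Proof of Theorem 4

Convergence of $H_n$ implies $\max_{t\le n}\|w_t\|^2/n\to0$. Given $\mathcal G$, the vectors $(\alpha_{i,t}s_tN_t)_{0\le i<m}$, $t\ge2$, are i.i.d. with covariance $\sigma^2I$. By Lindeberg's theorem, the vectors $\sqrt nS_i(\theta^*)$ converge jointly to independent $\mathcal N(0,\sigma^2I)$ vectors.

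For $i\ge1$, let $\Gamma_i=\frac1n\sum_t\alpha_{i,t}\psi_t\varphi_t^{\mathrm T}$. Given the data, its mean squared Frobenius norm is $n^{-2}\sum_t\|w_t\|^2\|\varphi_t\|^2$, which tends to zero. Hence $B_i=H_n^{-1/2}\Gamma_iV_n^{-1}H_n^{1/2}\to0$ in probability.

With $x=\sqrt nH_n^{-1/2}V_n(\theta-\hat\theta_n)$, we have
$$\sqrt nS_0(\theta)=-x,\qquad\sqrt nS_i(\theta)=y_i-B_ix,\qquad y_i=\sqrt n\big(S_i(\theta^*)-B_iS_0(\theta^*)\big).$$
Let $r_n$ be the $q$th largest $\|y_i\|^2$, and let $\delta=\max_i\|B_i\|$. If $\delta<1$, the triangle inequality shows that $\widehat\Theta_n$ contains $\{\|x\|<\sqrt{r_n}/(1+\delta)\}$, and that $\overline\Theta_n$ lies in $\{\|x\|\le\sqrt{r_n}/(1-\delta)\}$. Since $V_n^{\mathrm T}H_n^{-1}V_n\to J$, the theorem follows. $\square$

### Proof of Theorem 5

*Upper bound.* Put $g_t=\mathbb E[s_t\varphi_t\mid\mathcal G]$ and $\bar V_n=\mathbb E[V_n\mid\mathcal G]=\frac1n\sum_tw_tg_t^{\mathrm T}$. The part of $\xi_t$ that is fixed by $\mathcal G$ is $\rho_t=\sum_{j\ge t-1}h_jN_{t-j}$, and it tends to zero almost surely.

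We have $\|V_n\|_F^2\le\operatorname{tr}(H_n)\frac1n\sum_t\|\varphi_t\|^2$, so $V_n$ is bounded in conditional mean square. Hence $\bar V_n\to V$. Taking a Schur complement in the Gram matrix of the pairs $(w_t,g_t)$ gives
$$\bar V_n^{\mathrm T}H_n^{-1}\bar V_n\preceq\frac1n\sum_tg_tg_t^{\mathrm T}.$$
Moreover,
$$\|C^{1/2}g_t\|\le\max_{\|u\|=1}\mathbb E\big[|u^{\mathrm T}C^{1/2}\varphi_t|\ \big|\ \mathcal G\big]\le\Lambda_C(\mu_t)+\|C^{1/2}\rho_t\|.$$
The last step removes $\rho_t$ by the triangle inequality and adds an independent copy of it by Jensen's inequality. The ergodic theorem now gives $\operatorname{tr}(CJ)\le\mathbb E\Lambda_C(\mu_0)^2$. By the Cauchy–Schwarz inequality, $\Lambda_C(\mu)^2\le\mu^{\mathrm T}C\mu+\lambda_{\max}(C\Sigma)$, which proves the inequality in (1).

*Attainability.* Fix $\epsilon\in(0,1)$. Independently at each time, let $u_t$ be uniform on the sphere with probability $\epsilon$, and otherwise a measurably chosen maximizer in $\Lambda_C(\mu_t)$. Set
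$$s_t=\operatorname{sign}(u_t^{\mathrm T}C^{1/2}\varphi_t),\qquad w_t=\mathbb E[s_t\varphi_t\mid\mu_t,u_t].$$
The ergodic theorem gives $H=V=\mathbb Ew_tw_t^{\mathrm T}$.

This matrix is positive definite. Indeed, for a unit vector $x$,
$$x^{\mathrm T}C^{1/2}w_t\ge\mathbb E\big[\,|u_t^{\mathrm T}C^{1/2}\varphi_t|-\|x-u_t\|\,\|C^{1/2}\varphi_t\|\ \big|\ \mu_t,u_t\big].$$
Since $M+\Sigma\succ0$ and $u_t$ can be arbitrarily close to $x$, the right side is positive with positive probability.

Thus $J=\mathbb Ew_tw_t^{\mathrm T}$, and
$$\operatorname{tr}(CJ)\ge\mathbb E(u_t^{\mathrm T}C^{1/2}w_t)^2\ge(1-\epsilon)\,\mathbb E\Lambda_C(\mu_0)^2 .$$
Replacing the first $n_0$ instruments so that A2 holds changes no limit. The last assertion of the theorem follows from Theorems 1 and 2. $\square$

### Proof of Corollary 1

For $C=\Sigma^{-1}$ we have $\Lambda_C(0)^2=2/\pi$. This gives the trace bound. The determinant bound follows from the arithmetic–geometric mean inequality.

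Rule (2) is steered, satisfies A2 almost surely, and has $H=I/d$. Fix $\delta>0$. Since $R_t\to\Sigma$, its sign eventually differs from $\operatorname{sign}(w_t^{\mathrm T}\Sigma^{-1/2}\varphi_t)$ only when $|w_t^{\mathrm T}\Sigma^{-1/2}\varphi_t|\le\delta\|\varphi_t\|$. By the ergodic theorem, the limiting contribution of these times to $V_n$ vanishes as $\delta\to0$. Hence
$$V=\mathbb E\big[w_t\operatorname{sign}(w_t^{\mathrm T}\Sigma^{-1/2}\varphi_t)\,\varphi_t^{\mathrm T}\big]=\frac1d\sqrt{\frac2\pi}\,\Sigma^{1/2},\qquad J=\frac2{\pi d}\,\Sigma .\qquad\square$$
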